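# Fractional Tracy–Widom laws at the splitting transition in spectral linear statistics of unitary ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P(A,m)$ be the probability density of $A=N^{-1}\sum_{i=1}^N|x_i|^m$, where the $x_i$ are the rescaled eigenvalues of a GUE matrix and $0<m<2$. Valov, Meerson and Sasorov found that the optimal spectrum conditioned on $A$ splits into two intervals at a critical value of $A$. We determine how this transition is rounded at finite $N$. We evaluate $\mathcal P(A,m)$ up to a factor $1+o(1)$, from the typical value of $A$ up to and including the critical window. The crossover function is a Fredholm determinant $F_m$. For $0<m\le3$ these determinants form a family of probability distributions, which contains the Tracy–Widom law at $m=3$, and we find their tails with the constant factors. The same $F_m$, and the same determinantal process near the origin, govern a class of unitary ensembles with an $|x|^m$ cusp, $0<m<2$, and an otherwise regular one-interval spectrum. For $1<m<2$ this class includes the multicritical ensembles whose microscopic limit was left open by Janik in 2002. All results are for Dyson index $\beta=2$.

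## I. Introduction and formalism

Large deviations of random matrix spectra often exhibit phase transitions. At finite matrix size the singularity is smoothed over a narrow window, and the smoothing function tends to be universal. The best known example is the Tracy–Widom distribution [1]. It smooths the third-order transition of the largest eigenvalue [2], and also the opening of a gap where the density vanishes quadratically [3,4].

In this work we consider a different gap-opening transition, found by Valov, Meerson and Sasorov [5]. Let $x_1,\dots,x_N$ have the joint density

$$\frac1{Z_N(V)}\prod_{i<j}(x_i-x_j)^2\prod_ie^{-NV(x_i)}.\tag{1}$$

The GUE corresponds to $V=x^2$. For the GUE and $0<m<2$, let $\mathcal P(A,m)$ be the density of $N^{-1}\sum_i|x_i|^m$. Put

$$\kappa_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma(\frac{m+1}2)},\qquad \gamma=\frac{\cos(\pi m/2)}{m(1-m)}.$$

Here and below, formulas at $m=1$ are understood as limits.

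The Coulomb gas method leads to the potential $x^2-2\Lambda|x|^m$. Its one-interval solution lives on $[-\sqrt B,\sqrt B]$ and has [5]

$$A=\frac{B^{m/2}[2(m+2)+(2-m)B]}{2\pi m(m+2)\kappa_m},\qquad \Lambda=\frac{\pi\kappa_m(B-2)}{4B^{m/2}}.\tag{2}$$

The corresponding rate function satisfies $d\Psi_1/dA=\Lambda$ and equals

$$\Psi_1=\frac14\ln\frac2B+\frac{(2-B)[(m-2)B-6m+4]}{32m}.\tag{3}$$

The typical value $\bar A$ corresponds to $B=2$. The solution becomes negative near the origin when $A$ exceeds a value $A_{\rm cr}$, which corresponds to $B_{\rm cr}=2$ for $m\le1$ and to $B_{\rm cr}=2m/(2-m)$ for $m>1$. We use Eqs. (2) and (3) as definitions for all $B>2$. The theory of Ref. [5] concerns $N=\infty$, and it suggests a transition of fractional or infinite order. Our question is what takes the place of the Tracy–Widom distribution.

To state the answer, define for $0<m\le3$

$$\theta(k)=\int_0^k\frac{|u|^{m-1}-1}{m-1}\,du,\qquad \xi_s(k)=sk+\theta(k).$$

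Such functions are continued analytically from the positive and negative half-lines into the right and left half-planes. Subscripts $R$ and $L$ distinguish the two continuations. Put $s_*=-1/(1-m)$ for $m<1$, and $s_*=-\infty$ otherwise. For $x,s>s_*$ let

$$\mathrm{Ai}_m(x)=\frac1\pi\,\mathrm{Re}\int_0^{\infty e^{i\pi/6}}e^{i\xi_x(k)}dk,\qquad F_m(s)=\det(1-\mathsf H_s^2),\tag{4}$$

where $\mathsf H_s$ acts on $L^2(0,\infty)$ with kernel $\mathrm{Ai}_m(s+x+y)$. In particular, $F_3(s)=F_{\rm GUE}(2^{1/3}(s-\frac12))$ is the Tracy–Widom distribution.

For $m<2$ we also need a correlation kernel. Put

$$\chi(y)=\mathrm{Im}\,\theta(iy)=\frac{m^{-1}y^m\sin(\pi m/2)-y}{m-1},\qquad \omega(y)=\frac1\pi e^{-sy-\chi(y)}\sin(\gamma y^m).$$

Let $e_1,e_2$ be the standard basis of $\mathbb C^2$. We show in Sec. II that the equations

$$X_1(z)=e_1-\int_0^\infty\frac{\omega(y)X_2(iy)}{y+iz}dy,\qquad X_2(z)=e_2-\int_0^\infty\frac{\omega(y)X_1(-iy)}{y-iz}dy\tag{5}$$

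have a unique solution with $X_1(-iy)$ and $X_2(iy)$ bounded. Set

$$\Phi=e^{-i\xi_s/2}X_1+e^{i\xi_s/2}X_2,\qquad \mathcal K_{m,s}(u,v)=\frac{\det(\Phi(v),\Phi(u))}{2\pi i(u-v)},\tag{6}$$

with the diagonal defined by continuity.

Finally, for the GUE problem, introduce a length and a scaling variable:

$$\ell=\left[\frac{2N\Lambda\sin(\pi m/2)}{\gamma}\right]^{-1/m},\qquad s=\frac1{m-1}\left[1+N\ell\,\frac{2m-(2-m)B}{\sqrt B}\right].\tag{7}$$

At $m=1$ this reads $s=2B/(B-2)-\ln[2N(B-2)]$.

**Theorem 1.** *Consider the GUE, and fix $0<m<2$ and $s_0>s_*$. As $N\to\infty$, uniformly over all $A>\bar A$ for which $s\ge s_0$,*

$$\mathcal P(A,m)=\frac{N}{\sqrt{2\pi\sigma^2}}\left[\frac{2m+(2-m)B}4\right]^{-1/12}F_m(s)\,e^{-2N^2\Psi_1}\,[1+o(1)],\tag{8}$$

*where $\sigma^2=B^m/(\pi^2m\kappa_m^2)$. If $s$ has a finite limit, then the points $x_i/\ell$, conditioned on the value $A$, converge in law to the determinantal process with kernel $\mathcal K_{m,\lim s}$.*

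The critical window, where $0<\lim F_m(s)<1$, takes three forms:

- For $0<m<1$, the deviation $A-\bar A$ is of order $N^{m-1}$.
- For $m=1$, the window lies at $A-\bar A\simeq2\sqrt2/(\pi\ln N)$ and has width of order $(\ln N)^{-2}$.
- For $1<m<2$, it lies at $A_{\rm cr}$ and has width of order $N^{-(m-1)/m}$.

The crossover is not specific to the Gaussian potential. Let $V=U-2\Lambda|x|^m$ with $\Lambda>0$. A *one-interval solution* is a real integrable function $\rho$ on $[a,b]$, continuous away from $0$, of unit mass and vanishing at $a$ and $b$, such that

$$\phi(x):=V(x)+\mu-2\int\ln|x-y|\,\rho(y)\,dy$$

vanishes on $[a,b]$ for some constant $\mu$. We allow $\rho$ to take negative values. Let $h$ be the ratio of $\rho$ to the semicircle density on $[a,b]$. We make two assumptions.

**(a)** $U$ is a real linear combination of finitely many fixed monomials and fixed powers $|x|^q$ with $q>2$. Its coefficients, and $\Lambda,a,b$, may depend on $N$ but converge, with $a<0<b$ in the limit. Also $U\ge cx^2-C$ uniformly in $N$, with $c>0$.

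**(b)** In the limit, $h>0$ on $[a,b]\setminus\{0\}$ and $\phi>0$ outside $[a,b]$. If $\Lambda\to0$, the limiting $\rho(0)$ is also positive.

As shown in Sec. III A, near the origin

$$\rho(x)=\alpha+\lambda\theta'(x)+\eta(x),\qquad \lambda=\frac{\Lambda\sin(\pi m/2)}{\pi\gamma},\qquad \eta(x)=O(|x|).\tag{9}$$

The general form of Eq. (7) is

$$\ell=(2\pi N\lambda)^{-1/m},\qquad s=2\pi N\alpha\ell+\frac{1-\ell^{1-m}}{m-1}.\tag{10}$$

With this choice $2\pi N[\alpha z+\lambda\theta(z)]=\xi_s(z/\ell)$. Normalize the partition function by

$$\hat Z_N(V)=e^{N^2E}Z_N(V),\qquad E=\int V\rho\,dx-\iint\ln|x-y|\,\rho(x)\rho(y)\,dx\,dy.$$

By an affine change of variables, $\hat Z_N$ has the same value $\hat Z_N^G$ for all quadratic potentials. Let $K_N$ be the Christoffel–Darboux correlation kernel of the ensemble (1).

**Theorem 2.** *Let $0<m<2$. Assume (a), (b), and $s\ge s_0$ for a fixed $s_0>s_*$. Then*

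$$\hat Z_N(V)=\hat Z_N^G\,[h(a)h(b)]^{-1/24}\,F_m(s)\,[1+o(1)].\tag{11}$$

*If $s$ has a finite limit, then $\ell K_N(\ell u,\ell v)\to\mathcal K_{m,\lim s}(u,v)$ locally uniformly on $\mathbb R^2$.*

**Theorem 3.** *For $0<m\le3$, $F_m$ is a continuous, strictly positive distribution function on $(s_*,\infty)$. For $m<3$ and $s\to\infty$,*

$$1-F_m(s)\sim\frac{\gamma^2\,\Gamma(m+1)^2}{2\pi^2m(2m+1)}\,s^{-2m}.\tag{12}$$

*Put $r=\kappa_m^{1/(1-m)}[1+(1-m)s]^{m/(m-1)}$, so that $r=2e^{-s}$ at $m=1$. For $0<m\le3$ and $s\downarrow s_*$, we have $r\to\infty$ and*

$$F_m(s)\sim2^{1/6}e^{\zeta'(-1)}\,r^{-1/12}\exp\left[-\frac{r^2}{8m(m+1)}\right].\tag{13}$$

Let us compare these results with earlier work. The critical local statistics for a quadratically vanishing density are known to be universal [6]. Determinants like (4) with odd integer $m$ appear in Refs. [7], and Airy functions of fractional order in Ref. [8].

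Janik [9] and Akemann and Vernizzi [10] constructed ensembles whose density vanishes with a non-integer exponent. For exponents in $(0,1)$, Janik gave approximate scaling functions, asked for the exact ones and for a proof of universality, and suggested the Riemann–Hilbert method. Theorem 2 with $s=1/(m-1)$ gives this microscopic limit and its universality. To our knowledge the question had remained open.

The closest rigorous results concern the Freud potential $+|x|^m$, whose cusp attracts eigenvalues and opens no gap [11–13]. We borrow from Kriecherbauer and McLaughlin [11] the use of a local problem at the cusp. We also use the steepest descent method [14] and the variational formula for integrable operators [15]. The factor $[h(a)h(b)]^{-1/24}$ is familiar for regular analytic potentials [16].

Section II constructs the local problem. Theorems 2 and 1 are proved in Secs. III and IV, and Eq. (13) in Sec. V. Section VI is a brief summary.

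## II. Crossover function

We write $\sigma_+$ and $\sigma_-$ for the $2\times2$ matrix units in positions $(1,2)$ and $(2,1)$, and put $\sigma_3=\mathrm{diag}(1,-1)$. The $+$ side of an oriented arc is on its left, and $[f]=f_+-f_-$. A matrix $X$ has jump $J$ if $X_+=X_-J$. A dot denotes the derivative in a parameter at fixed $z$.

### A. Local problem

Let $\Gamma$ be a finite union of oriented segments and rays in the sector $\mathrm{Im}\,z\ge|z|/2$, and let $\bar\Gamma$ be its mirror image. Let $j$ decay rapidly at infinity and be analytic along each piece, except at the origin, where it vanishes like a positive power. Put $j^*(z)=\overline{j(\bar z)}$ and

$$\|j\|=\int_\Gamma|j|\frac{|dz|}{|z|},\qquad \mathsf H(x,y)=\frac1{2\pi}\int_\Gamma j(z)e^{i(x+y)z}dz,\qquad \tau(j)=\det(1-\mathsf H\mathsf H^*).$$

The operator $\mathsf H$ on $L^2(0,\infty)$ is an integral of rank-one operators, and its trace norm is at most $\|j\|$. Hence $\tau$ is continuous in this norm. Both $\|j\|$ and $\tau$ are invariant under dilations and under multiplication of $j$ by a constant phase.

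Consider the equations $X_1=e_1+\mathsf CX_2$ and $X_2=e_2+\tilde{\mathsf C}X_1$, where

$$\mathsf Cq(z)=\frac1{2\pi i}\int_\Gamma\frac{j(u)q(u)}{u-z}du,\qquad \tilde{\mathsf C}p(z)=-\frac1{2\pi i}\int_{\bar\Gamma}\frac{j^*(u)p(u)}{u-z}du.\tag{14}$$

We have $|u-z|\ge|u|/2$ when $u$ and $z$ lie on opposite contours. Thus these operators map bounded continuous functions on one contour to those on the other, with norms at most $\|j\|$. They are compact by the Arzelà–Ascoli theorem.

**Lemma 1.** *If $\tau(j)\ne0$, the equations have a unique bounded solution. The matrix $X=(X_1,X_2)$ has determinant one and tends to $I$ at infinity. Its jumps are $J=I+j\sigma_-$ on $\Gamma$ and $J=I-j^*\sigma_+$ on $\bar\Gamma$. If $j$ is differentiable in norm with respect to a real parameter, then*

$$\partial\ln\tau=\frac1{2\pi i}\int_{\Gamma\cup\bar\Gamma}\mathrm{tr}(X^{-1}X'\dot J)\,dz.\tag{15}$$

*Proof.* Let $\mathsf L_\pm f(z)=\int_0^\infty e^{\pm ixz}f(x)\,dx$. Writing the Cauchy kernel as a Laplace integral gives

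$$\mathsf C\mathsf L_+=-\mathsf L_-\mathsf H,\qquad \tilde{\mathsf C}\mathsf L_-=-\mathsf L_+\mathsf H^*.$$

It also shows that every $\tilde{\mathsf C}p$ has the form $\mathsf L_+f$ with $f\in L^2$. A fixed point of $\tilde{\mathsf C}\mathsf C$ therefore comes from a fixed point of $\mathsf H^*\mathsf H$, and vanishes. The Fredholm alternative gives the solution. The jumps follow from Plemelj's formula, and $\det X=1$ from Liouville's theorem.

For an interior point $v$ of a piece of $\Gamma$, put

$$p(z)=\frac{\det(X_1(z),X_2(v))}{z-v},\qquad q(z)=\frac{\det(X_2(z),X_2(v))}{z-v}.$$

The row $(p,q)$ has the jumps of $X$ and vanishes at infinity. Both $q$ and $p-(z-v)^{-1}$ are bounded near $v$. Therefore $p=(z-v)^{-1}+\mathsf Cq$ and $q=\tilde{\mathsf C}p$. With $\epsilon_v(x)=e^{ixv}$ we have $(z-v)^{-1}=i\mathsf L_-\epsilon_v$ on $\bar\Gamma$, so

$$q=-i\,\mathsf L_+\mathsf H^*(1-\mathsf H\mathsf H^*)^{-1}\epsilon_v.$$

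On the other hand, $q(v)=\det(X_2',X_2)(v)=(X^{-1}X')_{12}(v)$. Hence $-\mathrm{tr}[\dot{\mathsf H}\mathsf H^*(1-\mathsf H\mathsf H^*)^{-1}]$ is the integral over $\Gamma$ in Eq. (15). The other term of $\partial\ln\tau$ is its complex conjugate. It equals the integral over $\bar\Gamma$, because $X_2(z)$ is $\overline{X_1(\bar z)}$ with its components interchanged. ∎

### B. Positivity and right tail

Fix $s>s_*$, and an angle $\varphi_0\le\pi/2$ with $m\varphi_0<\pi$. The explicit form of $\theta$ gives $\mathrm{Im}\,\xi_s(k)\ge c\,\mathrm{Im}\,k$ for large $|k|$ with $0\le\arg k\le\varphi_0$. The same holds in the mirror sector on the left. This justifies the following contour deformations.

Let $\Gamma$ consist of $[0,i]$ and the rays from $i$ in the directions $e^{i\pi/6}$ and $e^{5i\pi/6}$, all oriented outward. On these three pieces put, respectively,

$$j_s=e^{i\xi_{s,R}}-e^{i\xi_{s,L}},\qquad j_s=e^{i\xi_{s,R}},\qquad j_s=-e^{i\xi_{s,L}}.\tag{16}$$

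Then $\mathsf H=\mathsf H_s$ and $F_m(s)=\tau(j_s)$. On the imaginary axis $j_s(iy)=-2\pi i\,\omega(y)$. For $m<2$ we may instead take $\Gamma=i\mathbb R_+$, and the integral equations become Eq. (5). By dominated convergence, $j_s$ is continuous in norm and $\|j_s\|\to0$ as $s\to\infty$.

We claim that $\|\mathsf H_s\|<1$. On $(s_*,\infty)$, the function $\mathrm{Ai}_m$ agrees with the inverse Fourier transform of the unimodular function $e^{i\theta}$. So $\mathsf H_sf$ is the restriction to $x>0$ of a function $\tilde f\in L^2(\mathbb R)$ with $\|\tilde f\|=\|f\|$. The contour representation shows that $\tilde f$ is real analytic for $x>s_*-s$. If $\|\mathsf H_sf\|=\|f\|$, then $\tilde f$ vanishes for $x<0$, hence everywhere, and $f=0$. Since $\mathsf H_s$ is compact, the claim follows.

Thus $F_m$ is positive and continuous, and it tends to one at infinity. It is nondecreasing because $\mathsf H_s^2$ has the kernel $\int_s^\infty\mathrm{Ai}_m(x+u)\mathrm{Ai}_m(u+y)\,du$, which decreases with $s$ as an operator.

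For $m<3$ we have $\gamma\ne0$, and Watson's lemma on $[0,i]$ gives $\mathrm{Ai}_m(x)\sim\pi^{-1}\gamma\,\Gamma(m+1)x^{-m-1}$. Therefore

$$1-F_m(s)\sim\mathrm{tr}\,\mathsf H_s^2=\int_0^\infty x\,\mathrm{Ai}_m(s+x)^2dx,$$

which yields Eq. (12). Only Eq. (13) remains to be proved in Theorem 3.

## III. Crossover scaling of partition function

Here we prove Theorem 2. Positive constants $c,C$ do not depend on $N$ or on the interpolation parameter $t$ introduced below.

### A. Density near the cusp

Put $g(z)=\int\ln(z-y)\rho(y)\,dy$, and write $\phi=V+\mu-2g$ off the real axis. The standard inversion formula is

$$g'(z)=\frac{\sqrt{(z-a)(z-b)}}{2\pi}\int_a^b\frac{V'(y)\,dy}{(z-y)\sqrt{(b-y)(y-a)}}.$$

So $g$ depends continuously on the data, and $h$ is analytic near $[a,b]\setminus\{0\}$. On $(a,b)$ we have $g'_+=V'/2-i\pi\rho$ and $\phi_\pm=\mp2\pi i\int_x^b\rho$.

In the upper half-plane, $i(-iz)^{q-1}$ has boundary values

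$$|x|^{q-1}\left[-\cos(\pi q/2)\,\mathrm{sgn}\,x+i\sin(\pi q/2)\right].$$

For odd integer $q$ we use $iz^{q-1}\ln(-iz)$ instead. Subtract from $g'$ a polynomial and multiples of these functions, one for each power of $|x|$ in $V$, so that the real part of the remainder vanishes near $0$. The remainder is then analytic at $0$ by reflection. Taking imaginary parts gives Eq. (9). It also shows that $\alpha$ converges, and that $\eta$ is analytic and uniformly $O(|z|)$ in the right and left halves of a fixed disc.

For $m\le1$, Eq. (9) and assumption (b) force $\Lambda\to0$, and so $\alpha\ge c$.

Next choose a polynomial potential $V_0$ with a one-interval solution $\rho_0$ on the same $[a,b]$, such that $h_0$ is a polynomial positive on $\mathbb R$ and

$$\int_0^b\rho_0\,dx=\int_0^b\rho\,dx.\tag{17}$$

The right side has a limit in $(0,1)$. So we can take for $h_0$ a convex combination of normalized multiples of $[1+(x-a)^2]^n$ and $[1+(x-b)^2]^n$, with $n$ large and fixed. Then $\phi_0>0$ outside $[a,b]$.

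We interpolate by $V_t=(1-t)V_0+tV$. The quantities $\rho_t,g_t,\phi_t,\alpha_t$ are linear in $t$, and $\lambda_t=t\lambda$. For $t>0$, let $\ell(t)$ and $s(t)$ be given by Eq. (10).

**Lemma 2.** *We have $s(t)\ge\min(s_0,0)$. There is $\nu$ with $1\le\nu<1+\min(1,m)$ such that, for large $N$,*

$$D_t(y):=2\pi N[\alpha_ty+\lambda_t\chi(y)]\ge cN\min(y,y^\nu)-C,\qquad y\ge0.\tag{18}$$

*Proof.* Put $u=t^{-1/m}\ge1$. Dropping the positive contribution of $\rho_0(0)$ gives

$$s(t)\ge u^{1-m}s+\frac{1-u^{1-m}}{m-1}.$$

For $m>1$ this is a convex combination of $s$ and $1/(m-1)$. For $m\le1$ it is at least $s$.

By linearity it suffices to prove Eq. (18) at $t=1$. There $D_1=sk+\chi(k)$ with $k=y/\ell$.

*Case $0<m<1$.* We have $D_1\ge\frac12(s-s_*)k-C$ and $s-s_*\ge2\pi N\alpha\ell$. Take $\nu=1$.

*Case $m=1$.* The inequality $s=\alpha/\lambda-\ln(2\pi N\lambda)\ge s_0$ gives $\lambda\ln N\le\alpha+o(1)$. Hence $D_1=2\pi Ny[\alpha+\lambda(\ln y-1)]\ge cNy$ for $y\ge N^{-2/3}$. For smaller $y$, use $D_1\ge s_0k+k\ln k-k\ge-C$. Take $\nu=3/2$.

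*Case $1<m<2$.* If $\lambda$ has a positive limit, then $D_1\ge ck^m-C\ge cNy^m-C$. If $\lambda\to0$, then $\chi(y)\ge-y/(m-1)$ gives $D_1\ge cNy$. Take $\nu=m$. ∎

### B. Differential identity

We suppress the index $t$. Let $Y$ be the Fokas–Its–Kitaev matrix [17]. It has jump $I+e^{-NV}\sigma_+$ on $\mathbb R$ and satisfies $Y=[I+O(1/z)]z^{N\sigma_3}$. Its first column consists of polynomials, and

$$K_N(x,y)=e^{-N[V(x)+V(y)]/2}\,\frac{\det(Y(y)e_1,Y(x)e_1)}{2\pi i(x-y)}.\tag{19}$$

The matrix $T=e^{-N\mu\sigma_3/2}Ye^{-N(g-\mu/2)\sigma_3}$ tends to $I$ at infinity. Its jump is $e^{N\phi_+\sigma_3}+\sigma_+$ on $(a,b)$ and $I+e^{-N\phi}\sigma_+$ elsewhere on $\mathbb R$.

Open a thin lens around $(a,b)$, with lips passing through $\pm i\delta$. Put $S=T(I\mp e^{N\phi}\sigma_-)$ in its upper and lower parts, and $S=T$ outside. The jumps $J$ of $S$ are:

- $J_0=\sigma_+-\sigma_-$ on $(a,b)$;
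- $I+e^{-N\phi}\sigma_+$ on the rest of $\mathbb R$;
- $I+e^{N\phi}\sigma_-$ on the lips, oriented from $a$ to $b$;
- $I+j\sigma_-$ on $[0,i\delta]$ and $I+j^*\sigma_-$ on $[0,-i\delta]$, both oriented outward, where $j=e^{N\phi_R}-e^{N\phi_L}$.

Let $\Sigma$ be the union of these contours.

**Lemma 3.** *For every $N$,*

$$\partial_t\ln\hat Z_N=\frac1{2\pi i}\int_\Sigma\mathrm{tr}(S^{-1}S'\dot J)\,dz.\tag{20}$$

*Proof.* Put $n(x)=K_N(x,x)-N\rho(x)$, so that $\int n=0$. Since $\dot E=\int\dot V\rho$, the left side equals $-N\int\dot Vn$.

Let $M=T^{-1}T'$. Equation (19) gives $M_{21}e^{-N\phi}=2\pi iK_N(x,x)$. Differentiating the jump relation of $T$ then gives

$$[M_{11}]=-2\pi i\,n\quad\text{on }\mathbb R,\qquad [M_{12}e^{N\phi}]=M_{11,+}+M_{11,-}\quad\text{on }(a,b).$$

All singularities at the origin are $O(|z|^{m-1}+|\ln|z||)$, and so are integrable.

The second columns of $S$ and $T$ coincide. By Cauchy's theorem, the integral over the lips and the vertical segments collapses onto $(a,b)$. Since $\dot\phi_\pm=\mp[\dot g]$ there, it equals

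$$-\frac N{2\pi i}\int_a^b[\dot g]\,(M_{11,+}+M_{11,-})\,dx.$$

Now $[\dot g]=0$ outside $(a,b)$. Also $\int_{\mathbb R}[\dot gM_{11}]\,dx=0$, because $\dot gM_{11}=O(z^{-3})$. So the last display equals $-N\int_{\mathbb R}(\dot g_++\dot g_-)\,n\,dx$.

The two half-lines contribute $-N\int_{\mathbb R}(\dot V+\dot\mu-\dot g_+-\dot g_-)\,n\,dx$, because the factor in parentheses vanishes on $[a,b]$. Adding the two contributions proves the lemma. ∎

### C. Contributions of the cusp and of the edges

#### 1. The lips

For the limiting potential, $\mathrm{Im}\int_0^z\rho$ is positive slightly above $(a,b)$. Away from $0$ this follows from $h>0$. Near $0$, the term $\eta$ contributes $O(|z|\,\mathrm{Im}\,z)$. The other terms of Eq. (9) contribute at least $c\,\mathrm{Im}\,z$ if $\Lambda\to0$, and at least $c|z|^{m-1}\mathrm{Im}\,z$ otherwise. They dominate because $m<2$.

Fix $\delta$ small, small discs around $a$ and $b$, and the disc $|z|<\delta/2$. By convergence of the data and linearity in $t$, all jumps other than $J_0$ are exponentially close to $I$ outside these discs. Their $t$-derivatives are exponentially small there too.

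#### 2. The local solution

Put $\vartheta=2\pi N\int_0^b\rho$, which is independent of $t$ by Eq. (17). In the upper half-plane,

$$e^{N\phi(z)}=e^{-i\vartheta}\exp\Big(2\pi iN\int_0^z\rho\Big).$$

The term $\eta$ contributes $O(N|z|^2)$ to the exponent. Since $\nu<2$, Lemma 2 gives $|e^{N\phi(iy)}|\le Ce^{-cNy^\nu}$ for $0\le y\le\delta$, if $\delta$ is small. Extending $j$ by zero to $i\mathbb R_+$, we obtain

$$\big\|e^{i\vartheta}j-j_{s(t)}(\cdot/\ell(t))\big\|\le C\int_0^\delta Ny\,e^{-cNy^\nu}dy+Ce^{-cN}=O(N^{1-2/\nu}).\tag{21}$$

Equation (17) also gives $\dot\phi(iy)=O(y^{\min(1,m)}\ln(1/y))$. Therefore

$$\int|j|\,|dz|=O(N^{-1/\nu}),\qquad \int|\dot j|\,|dz|=O\big(N^{1-[1+\min(1,m)]/\nu}\ln N\big)=o(1).\tag{22}$$

The functions $j_s$ with $s\ge\min(s_0,0)$, together with $0$, form a norm-compact set on which $\tau>0$. The inverses of $1-\tilde{\mathsf C}\mathsf C$ are therefore uniformly bounded on a neighborhood of this set. Dilations and constant phases do not affect the bound.

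So Lemma 1 applies to the exact jump $j$ on $[0,i\delta]$. Its solution has $X_2$ uniformly bounded in the upper half-plane and $X_1$ in the lower one. Moreover, $\tau(j)=F_m(s)[1+o(1)]$ at $t=1$, and $\tau(j)=1$ at $t=0$.

On $|z|=\delta/2$, Eq. (22) gives $X=I+O(N^{-1/\nu})$. Near $\pm i\delta/2$ one first shifts the contour slightly, using that $j$ is analytic and exponentially small there.

#### 3. Parametrices

We use the standard outer and Airy parametrices of Ref. [14]. The outer one, $P^\infty$, has jump $J_0$ on $(a,b)$, tends to $I$, and is bounded away from $a$ and $b$.

Near $b$, define a conformal variable $f$ by $N\phi=\frac43f^{3/2}$. The Airy parametrix has the form $P=E_b(z)N^{\sigma_3/6}\mathcal A(f)$. Here $E_b^{\pm1}$ are analytic and bounded. The matrix $\mathcal A$ is a fixed function built from Airy functions, with $\mathcal A^{\pm1}=O((1+|f|)^{1/4})$. The parametrix has the jumps of $S$ and equals $[I+O(1/N)]P^\infty$ on the boundary of the disc. The construction at $a$ is its reflection.

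In $|z|<\delta/2$, put $P=P^\infty X$ above the axis and $P=P^\infty J_0XJ_0^{-1}$ below it. This matrix has exactly the jumps of $S$. Outside the three discs put $P=P^\infty$.

The ratio $SP^{-1}$ is analytic in the discs. Its jumps are piecewise analytic and are $I+o(1)$ in $L^1\cap L^\infty$. The small-norm theorem [14] gives $SP^{-1}=I+o(1)$, uniformly in $z$ and $t$.

#### 4. Evaluation of Eq. (20)

On each arc, the integrand involves only the column of $S$ that is analytic across that arc. Outside the discs this column and its derivative are bounded, so the contribution is exponentially small.

In the upper half of the disc at $0$ we have $S=WX$, and in the lower half $S=WXJ_0^{-1}$. Here $W$ is analytic in the disc, and $W^{\pm1}$ and $W'$ are bounded. By Eqs. (15) and (22), this disc contributes $\partial_t\ln\tau(j)+o(1)$.

Near $b$ we have $\phi_t=c\,h_t(b)(z-b)^{3/2}[1+O(z-b)]$, with $c$ independent of $t$. Hence

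$$N\dot\phi=\tfrac43f^{3/2}\left[\partial_t\ln h_t(b)+O(N^{-2/3}|f|)\right],$$

$$S^{-1}S'\,dz=\left[\mathcal A^{-1}\mathcal A'+O\big(N^{-1/3}(1+|f|)^{1/2}\big)\right]df.$$

The nonconstant jump entries decay like $e^{-c|f|^{3/2}}$. So this disc contributes $c_e\,\partial_t\ln h_t(b)+O(N^{-1/3})$, where $c_e$ is an absolute constant. By reflection, the same constant appears at $a$. Thus, uniformly in $t$,

$$\partial_t\ln\hat Z_N=c_e\,\partial_t\ln[h_t(a)h_t(b)]+\partial_t\ln\tau(j)+o(1).\tag{23}$$

The same proof applies to an interpolation between two polynomial potentials with positive $h$ and a common interval. In that case $j=0$, and Eq. (17) is not needed.

To find $c_e$, take $V_t=2x^2+t(x^4-\frac32x^2)$ on $[-1,1]$, for which $h_t=1+t(x^2-\frac14)$. At $t=0$, Wick's formula gives $\mathbb E\sum x_i^2=N/4$ and $\mathbb E\sum x_i^4=N/8+1/(16N)$. Equation (23) becomes $-\frac1{16}=\frac32c_e+o(1)$, so $c_e=-\frac1{24}$.

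Now integrate Eq. (23) from the Gaussian potential on $[a,b]$ to $V_0$, and then from $V_0$ to $V$. This proves Eq. (11).

### D. Local statistics

Let $t=1$ and let $s$ converge. Equation (18) at $y=\ell$ gives $\ell=O(N^{-1/\nu})$, so $N\ell^2\to0$.

In each of the right and left half-discs put $\Phi_N=e^{-N\phi/2}X_1+e^{N\phi/2}X_2$, with $\phi$ continued from above. Undoing the transformations gives

$$W\Phi_N=e^{-N\mu\sigma_3/2}\,Ye_1\,e^{-NV/2}.\tag{24}$$

Let $V^\sharp$ be the part of $V$ made of powers of $|x|$. Then $e^{NV^\sharp/2}\Phi_N$ is analytic in the whole disc. The function $NV^\sharp(\ell k)$ converges locally uniformly, because $N\Lambda\ell^m$ is constant and $N\ell^2\to0$.

For imaginary $u$ we have $|u|/|u-k|\le1+|k|/|\mathrm{Re}\,k|$. Equations (14) and (21) therefore give, on bounded sets,

$$e^{-i\vartheta\sigma_3/2}\Phi_N(\ell k)=\Phi(k)+o(1)\,\frac{|k|}{|\mathrm{Re}\,k|}.$$

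Multiply by $(k^2+k_0^2)\,e^{NV^\sharp(\ell k)/2}$, where $k_0>0$ is fixed. The left side becomes analytic, and the convergence becomes uniform on $|k|=k_0$. By the maximum principle it is uniform inside this circle, and derivatives converge locally as well.

Finally, $\det W=1$ and $W(y)^{-1}W(x)=I+O(x-y)$. Inserting Eq. (24) into Eq. (19) gives the kernel (6), including on the diagonal. This completes the proof of Theorem 2. ∎

## IV. Crossover scaling of probability distribution

We now prove Theorem 1. It suffices to take any sequence of values of $A$ with $s\ge s_0$, and to prove the claims along a subsequence.

### A. The tilted ensemble

Let $V=x^2-2\Lambda|x|^m$, with $\Lambda$ from Eq. (2). On $[-1,1]$, the potential $\pi\kappa_m|x|^m$ has the Ullman density $\frac m\pi\int_{|x|}^1u^{m-1}(u^2-x^2)^{-1/2}du$ [18, Sec. IV.5]. So the one-interval solution for $V$ combines the semicircle and Ullman densities on $[-\sqrt B,\sqrt B]$, with weights $B/2$ and $1-B/2$. Explicitly,

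$$h(x)=\frac B2-\frac{m(B-2)}4\int_0^1\left[v^2+(1-v^2)\frac{x^2}B\right]^{m/2-1}dv.\tag{25}$$

In particular, $h(\pm\sqrt B)=[2m+(2-m)B]/4$. Expansion at the origin, as in Ref. [5], gives

$$\alpha=\frac1{m-1}\left[\lambda+\frac{2m-(2-m)B}{2\pi\sqrt B}\right].$$

Thus Eq. (10) reduces to Eq. (7).

For $m\ne1$, Eq. (7) says that $1+(1-m)s$ is a positive constant times

$$N^{1-1/m}(B-2)^{-1/m}[(2-m)B-2m].$$

So $s\ge s_0$ forces $B\le B_{\rm cr}+o(1)$. The formula for $s$ at $m=1$ gives the same conclusion. We may therefore assume that $B$ converges in $[2,B_{\rm cr}]$ and that $s$ converges in $[s_0,\infty]$.

If $B\to2$, the limit is the semicircle. Otherwise $m>1$, and the limiting function (25) is strictly increasing in $|x|$ on the whole line, with $h(0)\ge0$. For $x>\sqrt B$, $\phi'$ is a positive multiple of $h\sqrt{x^2-B}$. Assumption (b) therefore holds.

The same argument verifies (b) for Janik's critical potentials $c_1|x|^{2m}-c_2|x|^m$, $1<m<2$. Both terms contribute increasing functions of $|x|$ to $h$, and $h(0)=0$.

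Put $L=\sum_i|x_i|^m$, and let $\mathbb E_\Lambda$ denote expectation in the ensemble (1) with this $V$. Since $dE/d\Lambda=-2A$, Theorem 2 gives

$$\mathbb E_0\,e^{2N\Lambda L}=e^{2N^2(\Lambda A-\Psi_1)}\,h(\sqrt B)^{-1/12}F_m(s)\,[1+o(1)].\tag{26}$$

### B. Gaussian fluctuations under the tilt

Replace $\Lambda$ by $\Lambda+u/(2N)$ with $0\le u\le1$, and denote the new parameters by $\ell'$ and $s'$. This changes $N\alpha$ and $N\lambda$ by $O(1)$. Along a subsequence there are two cases.

If $N\lambda$ stays bounded, then $\ell,\ell'\ge c$, and both $s$ and $s'$ tend to infinity. If $N\lambda\to\infty$, then $\ell\to0$ and $\ell'/\ell=1+O(\ell^m)$, and Eq. (10) gives $s'=(\ell'/\ell)s+o(1)$. In both cases $s'$ has the same limit as $s$.

Let $\mathcal G=\prod_i[1-\varphi(x_i/\ell)]$, where $\varphi$ is $C^1$, compactly supported, and $0\le\varphi<1$. If $s\to\infty$, take $\varphi=0$. Apply Eq. (26) at both values of $\Lambda$, and use the kernel limit at the second. We obtain

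$$\mathbb E_\Lambda\big[\mathcal G\,e^{u(L-NA)}\big]\to\det(1-\varphi\mathcal K_{m,s})\,e^{\sigma^2u^2/2},\qquad \sigma^2=\frac12\frac{dA}{d\Lambda}=\frac{B^m}{\pi^2m\kappa_m^2},\tag{27}$$

with the parameters taken at their limits.

Let $p_N$ be the density of $L-NA$ in the tilted ensemble weighted by $\mathcal G$. The continuity theorem for Laplace transforms, applied around $u=\frac12$, shows that $p_N(w)\,dw$ converges vaguely to the corresponding multiple of a Gaussian measure.

### C. Pointwise convergence of the density

Condition on the direction of the vector $(x_1,\dots,x_N)$. Under the tilt, $L$ then has the density

$$f(L)\propto L^{N^2/m-1}e^{-Q+2N\Lambda L},\qquad Q=N\sum_ix_i^2=\mathrm{const}\cdot L^{2/m}.$$

Integration by parts gives

$$\mathbb E_\Lambda(\partial_L\ln f)^2=-\mathbb E_\Lambda\,\partial_L^2\ln f\le C\,\mathbb E_\Lambda\frac{N^2+Q}{L^2}.$$

The identity $\mathbb E_\Lambda[L^{-1}\partial_L\ln f]=\mathbb E_\Lambda L^{-2}$ bounds $\mathbb E_\Lambda[Q/L^2]$ by $C\,\mathbb E_\Lambda[N^2/L^2+N/L]$. Also $|\partial_L\ln\mathcal G|\le CN/L$. Averaging over directions and using the Cauchy–Schwarz inequality, we get

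$$\int\frac{(p_N')^2}{p_N}\,dw\le C\,\mathbb E_\Lambda\left[1+\frac{N^2}{L^2}\right]\le C\,\mathbb E_0\left[1+\frac{N^2}{L^2}\right].$$

The second inequality holds because a positive tilt increases $L$ stochastically.

The last expectation is bounded. Indeed, $L\ge\sum_ix_i^2/\max_i|x_i|^{2-m}$. In the GUE, $Q$ has the gamma distribution of shape $N^2/2$, and each moment of $\max_i|x_i|$ is bounded in $N$.

So $\sqrt{p_N}$ is bounded in $H^1(\mathbb R)$, and the $p_N$ are equicontinuous. Together with Eq. (27), this gives

$$p_N(0)\to\frac{\det(1-\varphi\mathcal K_{m,s})}{\sqrt{2\pi\sigma^2}}.$$

For $\varphi=0$ we have exactly $\mathcal P(A,m)=Np_N(0)\,e^{-2N^2\Lambda A}\,\mathbb E_0e^{2N\Lambda L}$. Equation (26) now yields Eq. (8).

For general $\varphi$, divide $p_N(0)$ by its value at $\varphi=0$. The ratio is the conditional expectation of $\mathcal G$ given $L=NA$, which does not depend on the tilt. It tends to $\det(1-\varphi\mathcal K_{m,s})$. This is convergence of Laplace functionals, and it completes the proof of Theorem 1. ∎

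## V. $s\to s_*$: from crossover to spectral gap

We prove Eq. (13) by varying $m$ at fixed $r$, until we reach the Tracy–Widom law. All estimates are uniform for $m\in[m_0,3]$, where $m_0>0$ is fixed. A dot now means $\partial_m$.

### A. The phase function

The dilation $k=(r/\kappa_m)^{1/m}z$ turns $\xi_s(k)$ into $r\xi(z)$. Here $\xi$ is odd, and

$$\xi(z)=\frac1{m-1}\left(\frac{z^m}{m\kappa_m}-z\right),\qquad \mathrm{Re}\,z>0.$$

Thus $F_m(s)=\tau(j)$, with $j$ built from $e^{ir\xi}$ as in Eq. (16). Define

$$G(z)=\int_0^1u^{m-2}\left(z-\sqrt{z^2-u^2}\right)du,\qquad \Theta=\xi+G.$$

The function $G$ is odd, bounded, analytic off $[-1,1]$, and $O(1/z)$ at infinity. With $w=z^2-1$, in the right half-plane we have

$$\Theta(z)=\int_1^zu^{m-2}\sqrt{z^2-u^2}\,du=w^{3/2}\int_0^1v^2\,[1+(1-v^2)w]^{(m-3)/2}dv.\tag{28}$$

For $m>1$ the first equality is a beta integral, and it extends to $m>0$ by analyticity. Three facts follow.

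1. On $(-1,1)$ we have $\Theta_\pm=\mp if$, where $f(x)=\int_{|x|}^1u^{m-2}\sqrt{u^2-x^2}\,du>0$.
2. On the arc $\arg w=\pi/3$, the last integrand times $w^{3/2}$ has argument in $[m\pi/6,\pi/2]$. Hence $\mathrm{Im}\,\Theta\ge c|w|^{3/2}(1+|w|)^{(m-3)/2}$ there. The same reasoning applies at large $|z|$ near this arc. In particular, $j$ is differentiable in norm with respect to $m$.
3. The leading term $w^{3/2}/3$ does not depend on $m$. So $\dot\Theta=O(|w|^{5/2})$ near $z=\pm1$.

### B. Dependence on $m$

Let $\Sigma_+$ consist of $[-1,1]$, the arc in item 2, and its reflection in the imaginary axis. Orient it from left to right. Let $\Sigma_-$ be its complex conjugate, and put $\Sigma=\Sigma_+\cup\Sigma_-$.

Deform $\Gamma$ and $\bar\Gamma$ to $\Sigma_\pm$. This changes neither $X_2$ in the upper half-plane nor $X_1$ in the lower one. Equation (15) becomes

$$\partial_m\ln\tau=\frac r{2\pi}\int_{\Sigma_+}\dot\xi\,e^{ir\xi}(X^{-1}X')_{12}\,dz+\frac r{2\pi}\int_{\Sigma_-}\dot\xi\,e^{-ir\xi}(X^{-1}X')_{21}\,dz.\tag{29}$$

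With the deformed $X$, put $S=Xe^{irG\sigma_3/2}$ and $M=S^{-1}S'$. The jumps of $S$ on the upper arcs, the lower arcs and $(-1,1)$ are, respectively,

$$I+e^{ir\Theta}\sigma_-,\qquad I-e^{-ir\Theta}\sigma_+,\qquad \begin{pmatrix}0&-1\\1&e^{-rf}\end{pmatrix}.$$

They give $[M_{11}]=M_{12}e^{ir\Theta}$ on the upper arcs and $[M_{11}]=M_{21}e^{-ir\Theta}$ on the lower ones. On $(-1,1)$ they give

$$(M_{12,+}+M_{21,-})e^{rf}=[M_{11}]-rf',\qquad M_{11,+}+M_{11,-}=e^{-rf}M_{12,-}.$$

Substitute these relations into Eq. (29), and add $\frac r{2\pi}\int_\Sigma[\dot GM_{11}]\,dz$, which vanishes by Cauchy's theorem. After one integration by parts,

$$\partial_m\ln\tau=\frac{r^2}{2\pi}\int_{-1}^1\dot\xi'f\,dx+\frac r{2\pi}\int_{\rm arcs}\dot\Theta\,[M_{11}]\,dz-\frac{ir}{2\pi}\int_{-1}^1\dot f\,e^{-rf}M_{12,-}\,dx.\tag{30}$$

For the first term, indicate the exponent by a superscript. Beta integrals give

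$$\int_{-1}^1(\xi^{(n)})'f^{(m)}dx=-\frac{\pi(m+n+2)}{2(m+1)(n+1)(m+n)}.$$

This expression is symmetric in $m$ and $n$. So the first term of Eq. (30) equals $-r^2\,\partial_m[8m(m+1)]^{-1}$.

To bound the other two terms, use the outer parametrix with jump $J_0^{-1}$ on $(-1,1)$ and Airy parametrices at $\pm1$. These apply because, after multiplying $S$ by $J_0^{-1}$ in the lower half-plane, the jumps near $\pm1$ are those of Sec. III at an endpoint, with $\pm ir\Theta$ in place of $N\phi$. Items 1 and 2 then give a small-norm problem.

Outside fixed discs around $\pm1$, the entries of $M$ that occur in the last two terms are bounded. This needs a comment at $z=0$, where the jump is not analytic. There the $L^2$ small-norm estimate gives $S=O(|\mathrm{Im}\,z|^{-1/2})$. The second column of $S$ below the axis continues analytically into the first column above it. The mean value property and Cauchy's estimate therefore bound $M_{12,-}$. So the contribution from outside the discs is exponentially small.

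Inside the discs, the same entries are $O(r^{2/3})$ times a power of $1+r|w|^{3/2}$. By item 3, their contribution is at most

$$Cr^{5/3}\int_0^\infty y^{5/2}e^{-cry^{3/2}}dy=O(r^{-2/3}).$$

Integrating over $m$, we find that $\ln\tau+r^2/[8m(m+1)]$ differs from its value at $m=3$ by $O(r^{-2/3})$.

Deift, Its and Krasovsky [19] proved that, as $x\to\infty$,

$$F_{\rm GUE}(-x)\sim2^{1/24}e^{\zeta'(-1)}x^{-1/8}e^{-x^3/12}.$$

At $m=3$ we have $r=(2x)^{3/2}$, and this is exactly Eq. (13). Hence Eq. (13) holds for all $0<m\le3$. In particular, $F_m(s)\to0$ as $s\downarrow s_*$. This completes the proof of Theorem 3. ∎

## VI. Summary and discussion

For $\beta=2$ and $0<m<2$, the splitting transition of Ref. [5] is smoothed by the distribution $F_m$. Within the class (a), (b), both $F_m$ and the local process $\mathcal K_{m,s}$ depend on the potential only through the exponent $m$ and the scaling variable $s$. Unlike the Tracy–Widom law, these distributions have a power-law right tail. At $m=1$ the left tail is a double exponential: $\ln F_1(s)\sim-e^{-2s}/4$.

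The left tail also bears on the order of the transition. For $m\ne1$, Eq. (7) shows that, as $A\downarrow A_{\rm cr}$, the quantity $r^2$ is asymptotically proportional to $N^2(A-A_{\rm cr})^p$ with $p=2\max(1,m)/|m-1|$. This exponent differs from the order $1+1/|m-1|$ that Ref. [5] proposed on non-rigorous grounds. Our theorems take $N\to\infty$ with $s\ge s_0$, and make no claim about the rate function at fixed $A>A_{\rm cr}$.

We have not treated $A<\bar A$, the evaporation regime $m>2$, or other values of $\beta$. It would be interesting to find the corresponding crossover function for the GOE, which is the ensemble simulated in Ref. [5].
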